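\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\MoV}{\mathsf{MoV}}
\newcommand{\Expec}{\mathbb{E}}

\title{Election Manipulation on Social Networks When the Last\\ Cannot Become First: A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A manipulator seeds a directed social network with positive and negative messages on several candidates, in order to increase the margin of victory of her own candidate. Castiglioni, Ferraioli, Landriani, and Gatti proved that, if no set of messages can lift this candidate from the last place of a ranking to the first, then the best increase cannot be approximated within any factor in polynomial time, unless $\mathsf{P}=\mathsf{NP}$. We give a short proof of their theorem, for every number of candidates and every ranking revision function satisfying this hypothesis. The reduction places one cycle of voters per rival candidate next to a set cover instance. All cycles have the same length, and the pigeonhole principle replaces the analysis of how voters react to several messages. The same proof gives the corresponding theorem in the score model of the journal version of their work.
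\end{abstract}

\section{Introduction}
A campaign that pays a few well-placed users of a social network can change the votes of many others. It is therefore natural to ask when the most effective campaign of this kind can be computed, at least approximately.

Wilder and Vorobeychik~\cite{WV18} posed this question for plurality elections under the independent cascade model~\cite{KKT03}. They gave constant-factor approximations of the increase in the margin of victory when all seeds spread the same message about the target candidate. Cor\`o et al.~\cite{CCDP19} obtained similar guarantees for scoring rules under threshold dynamics, whereas Abouei Mehrizi and D'Angelo~\cite{AD20} showed that a multi-winner version is inapproximable. Castiglioni et al.~\cite{CFLG19} allowed messages for and against every candidate, and found two regimes. If some messages can turn a voter's last choice into her first, and the budget suffices to send them, a greedy algorithm works. If no messages can do so, no approximation is possible unless $\mathsf{P}=\mathsf{NP}$.

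This paper is about the latter theorem. We know of two proofs of it, both by reduction from set cover. The original one~\cite[Theorem~1]{CFLG19} uses four components, whose sizes are tuned so that all candidates start within two votes of each other. One component is a clique that mixes supporters of all the rivals. The delicate step is to exclude useful exchanges of votes inside this clique, and it relies on a monotonicity axiom for the revision of rankings. The journal version~\cite[Theorem~1]{CFGL21} replaces rankings by numerical scores. Its reduction has three components and four types of voters, and still contains a mixed clique. It disposes of all candidates beyond the third by giving them scores that are out of reach of the budget, which cannot be done in the ranking model.

\paragraph{Our Contribution.}
We show that there is no need to determine which exchanges of votes are possible. With $\ell$ rivals, take $\ell$ blocs of voters of equal size. Two blocs support the leader $c_1$, none supports $c_2$, and every other rival has one. If the manipulator's candidate cannot gain votes, her margin improves only if no rival ends with two blocs. So, however the blocs move, one of them ends up with $c_2$. To stay below two blocs' worth of votes, $c_2$ must then lose voters elsewhere, and this requires a set cover.

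The resulting proof (Theorem~\ref{thm:hard}) has a single size parameter. It needs no mixed component, no supporters of the manipulator's candidate, and no monotonicity argument, and it is the same for every number of candidates. With three candidates it uses two types of voters. As in~\cite{CFLG19}, all edges have probability one.

Two ingredients are inherited. The encoding of set cover as a network is due to Kempe et al.~\cite{KKT03}. The idea of spending one extra message to move a group of voters from $c_1$ to $c_2$, and compensating with a cover, is due to Castiglioni et al.~\cite{CFLG19}. What we add is the use of equal blocs, in the spirit of the folklore bin packing fact that items larger than half a bin need a bin each.

The rest of the paper is not needed for that proof. It recalls the positive result of~\cite{CFLG19}, applies our reduction to messages of one sign and to the score model, and shows that, with arbitrary rational edge probabilities and at least three candidates, the problem with budget one is inapproximable for every revision function.

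\section{The Model}
We follow~\cite{CFLG19}. The candidates are $C=\{c_0,c_1,\dots,c_\ell\}$. The manipulator supports $c_0$, and we call the other $\ell$ candidates \emph{rivals}. The voters are the nodes of a directed graph $G=(V,E,p)$ with edge probabilities $p\colon E\to(0,1]$. Each voter has a ranking of $C$ and votes for its first candidate.

A \emph{message} is a pair $(c,+)$ or $(c,-)$ with $c\in C$. A \emph{solution} $(S,I)$ consists of a set $S\subseteq V$ of \emph{seeds} and, for each $s\in S$, a nonempty set $I(s)$ of messages, at most one per candidate. It is \emph{feasible} for a budget $B$ if $\sum_{s\in S}|I(s)|\le B$; in particular, it then has at most $B$ seeds. The \emph{live graph} $H$ contains each edge $e$ independently with probability $p(e)$. A voter $v$ receives the union of the sets $I(s)$ over all seeds $s$ from which $v$ is reachable in $H$, including $s=v$. She then revises her ranking and votes.

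The \emph{margin of victory} $\MoV(S,I,H)$ is the number of votes of $c_0$ minus the largest number of votes of a rival. We write $\Delta_\MoV(S,I,H)$ for its increase over the election without seeds, and call $\Expec_H[\Delta_\MoV(S,I,H)]$ the \emph{value} of $(S,I)$. The \emph{election control problem} asks for a feasible solution of maximum value. A \emph{$\rho$-approximation} is a feasible solution whose value is at least $\rho$ times the maximum. Throughout, $\rho>0$ may depend arbitrarily on the size of the instance.

\paragraph{Ranking Revision Functions.}
A voter with ranking $\pi$ who receives the message set $R$ adopts the ranking $\phi(\pi,R)$. If $R$ is empty, nothing changes. A single message $(c,+)$ swaps $c$ with the candidate just above, and a single message $(c,-)$ swaps $c$ with the candidate just below, if there is one. Opposite messages on the same candidate cancel. For messages on several candidates, two monotonicity axioms are imposed in~\cite{CFLG19}. The first says that a candidate who comes first after revision still does so if the message on another candidate is made negative. We use it only to compare definitions. The second concerns changes to the initial ranking, and we never use it.

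\section{General Results}
The complexity of the problem depends on the following property.

\begin{definition}\label{def:blocked}
The pair $(\phi,|C|)$ is \emph{blocked} if no message set makes $c_0$ first for a voter who ranks $c_0$ last.
\end{definition}

A blocked pair has $\ell\ge2$, since with one rival the message $(c_0,+)$ makes $c_0$ first.

Being blocked is the hypothesis called \emph{not least-candidate manipulable} in~\cite{CFLG19}, in the form in which it is explained and used there. The formal definition in~\cite{CFLG19} tests only whether $R^*=\{(c_0,+),(c_1,-),\dots,(c_\ell,-)\}$ always lifts $c_0$ from last to first. A blocked pair fails this test. The converse holds under two conventions that are left tacit there: $\phi$ treats the rivals symmetrically, and making the message on $c_0$ positive never costs $c_0$ the first place. Indeed, if some $R$ lifts $c_0$ in some ranking, then changing $R$ into $R^*$ one candidate at a time keeps $c_0$ first, and by symmetry $R^*$ works for every ranking with $c_0$ last. Should these conventions be dropped, Section~\ref{sec:unit} still gives inapproximability for every pair that fails the test.

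\subsection{Inapproximability Results}

\begin{theorem}[Castiglioni et al.~\cite{CFLG19}]\label{thm:hard}
Fix a blocked pair $(\phi,|C|)$ and any $\rho>0$, possibly depending on the size of the instance. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm computes a $\rho$-approximation for the election control problem, even when all edges have probability one.
\end{theorem}

\begin{proof}
In the $\mathsf{NP}$-hard \emph{set cover} problem~\cite{Karp72}, we are given a list of $m$ subsets of a ground set of $n\ge1$ elements and an integer $h\le n$, and we ask whether at most $h$ of the subsets cover the ground set. By appending empty sets to the list, we may assume $m\ge n+2h$. Let
\[
a=m-h+1,\qquad\text{so that}\qquad n+h<a .
\]
The budget is $B=h+1$ and all edges have probability one. Every voter ranks $c_0$ last, and rivals not mentioned below follow in order of index. The network is the disjoint union of:
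\begin{itemize}
\item a graph $D$ with a node for each set, a node for each element, and an edge from each set to each of its elements; these voters rank $c_2\succ c_1\succ\cdots$;
\item $\ell$ directed cycles $K_1,\dots,K_\ell$ of $a$ nodes each, called \emph{blocs}; the voters of $K_1$ and $K_2$ rank $c_1\succ c_2\succ\cdots$, and for $i\ge3$ the voters of $K_i$ rank $c_i$ first.
\end{itemize}
Initially $c_1$ has $2a$ votes, $c_2$ has $(m-h)+(n+h)<2a$, and every other rival has $a$. Since the pair is blocked, $c_0$ never gets a vote. Hence \emph{a solution has positive value exactly when every rival ends with fewer than $2a$ votes}. We claim that such a feasible solution exists if and only if there is a cover by at most $h$ sets.

\textbf{(If)} Extend the cover to exactly $h$ sets. Let their nodes send $(c_1,+)$, and let one node of $K_2$ send $(c_2,+)$. Then $c_1$ ends with $a+(n+h)<2a$ votes, $c_2$ with $a+(m-h)<2a$, and every other rival with $a$.

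\textbf{(Only if)} The voters of a bloc have the same ranking and receive the same messages, so they all vote for the same rival. No rival gets two blocs. As there are $\ell$ blocs and $\ell$ rivals, some bloc votes for $c_2$. This bloc has changed its vote, so it contains a seed, and at most $h$ seeds lie in $D$.

Set nodes have no incoming edges, so those that are not seeds still vote for $c_2$. There are at least $m-h=a-1$ of them. Together with the bloc, this already accounts for $2a-1$ votes, and $c_2$ can have no more. Therefore exactly $h$ set nodes are seeds, no element node is a seed, and every element node changes its vote. So every element receives a message from one of the $h$ seeded sets, and these sets form a cover.

Finally, if a cover exists, then the optimum is positive, so every $\rho$-approximation has positive value, and its seeded sets form a cover of size $h$. Checking whether they do decides set cover.
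\end{proof}

\begin{remark}
The instance can be made to decide the winner, as in~\cite{CFLG19}. Add $2a$ isolated voters who rank $c_0$ first, so that the initial margin is zero. Since $c_0$ never has more than $2a$ votes, a positive margin still forces every rival below $2a$, and the solution in the (If) part does not touch the new voters. Thus $c_0$ can be made the unique winner if and only if a cover exists.
\end{remark}

\subsection{Approximation Results}
For completeness we include the other half of the characterization. The argument is that of~\cite[Theorem~2]{CFLG19}, with the greedy estimate of Nemhauser et al.~\cite{NWF78} applied directly. One adjustment is needed: voters who already support $c_0$ yield no gain and must not be counted. So let $\sigma(S)$ be the expected number of voters who are reachable from $S$ in $H$ and initially vote for a rival. As in~\cite{CFLG19}, we assume in this subsection that expected influence can be evaluated.

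\begin{theorem}[Castiglioni et al.~\cite{CFLG19}]\label{thm:approx}
Suppose that a set $R$ of $\tau\le B$ messages, at most one per candidate, makes $c_0$ first from every ranking. Given an oracle for $\sigma$, a greedy polynomial-time algorithm computes a $\rho$-approximation with
\[
\rho=\frac{B-\tau+1}{2\tau B}\left(1-\frac1e\right).
\]
\end{theorem}

\begin{proof}
Let $k=\lfloor B/\tau\rfloor\ge(B-\tau+1)/\tau$. Starting from $S=\emptyset$, add $k$ times a node that increases $\sigma$ the most, stopping early if $S=V$. Let every seed send $R$. All reached voters vote for $c_0$ and no rival gains a vote, so the value is at least $\sigma(S)$.

Let $S^*$ be the seed set of an optimal solution. The gain of $c_0$ and the loss of the initially leading rival are each at most the number of reached voters who initially vote for a rival. So the optimum is at most $2\sigma(S^*)$. The function $\sigma$ is an average of coverage functions, hence monotone and submodular. Since $|S^*|\le B$, each greedy step gains at least $(\sigma(S^*)-\sigma(S))/B$. At the end, therefore,
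\[
\sigma(S)\ge\left(1-e^{-k/B}\right)\sigma(S^*)\ge\frac kB\left(1-\frac1e\right)\sigma(S^*)\ge 2\rho\,\sigma(S^*),
\]
where the second inequality follows from the concavity of $1-e^{-x}$ on $[0,1]$.
\end{proof}

\subsection{Special Cases}
The \emph{pessimistic} revision function of~\cite{CFLG19} lets only the top two candidates become first, so it is blocked for $|C|\ge3$. The \emph{score-based} function starts from scores $|C|,\dots,1$ and lets each message change a score by $1+\varepsilon$. It is blocked for $|C|\ge4$ and $\varepsilon<1/2$, because the last candidate reaches at most $2+\varepsilon$ while the first keeps at least $3-\varepsilon$. Theorem~\ref{thm:hard} applies to both. Restrictions on the sign of the messages need no new construction.

\begin{proposition}
Suppose that only messages of one fixed sign are allowed, and that no set of such messages makes $c_0$ first for a voter who ranks $c_0$ last. Then the conclusion of Theorem~\ref{thm:hard} holds.
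\end{proposition}

\begin{proof}
Again $\ell\ge2$ and $c_0$ never gets a vote, so the (Only if) part is unchanged. The (If) part uses only positive messages. Sending $(c_2,-)$ in $D$ and $(c_1,-)$ in $K_2$ instead produces the same votes.
\end{proof}

\section{Extensions}

\subsection{Numerical Scores}
In the journal version~\cite{CFGL21}, each voter gives distinct integer scores to the candidates. The seeds send at most $B$ news articles in total. Each article received raises or lowers one score by one, articles from different seeds add up, and ties go to the candidate who was initially lower. An instance is called \emph{hard to manipulate} if some voter scores some rival more than $B$ above $c_0$.

\begin{proposition}[{\cite[Theorem~1]{CFGL21}}]
In the score model with any fixed $|C|\ge3$, the conclusion of Theorem~\ref{thm:hard} holds for instances that are hard to manipulate.
\end{proposition}

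\begin{proof}
In our construction, let each voter give score $0$ to $c_0$ and scores $B+\ell,\dots,B+1$ to the rivals, in the order of her ranking. The instance is hard to manipulate, and $c_0$ never gets a vote. In the (If) part, each reached voter receives only positive articles on her second choice, who therefore becomes first. The rest of the proof is unchanged.
\end{proof}

\subsection{Arbitrary Revision Functions and Unit Budget}\label{sec:unit}
If $|C|=2$, the set $R^*$ makes $c_0$ first, by the rule for single messages and the first axiom. So every pair that fails the formal test of~\cite{CFLG19} has $|C|\ge3$, and is covered by the next proposition whether or not it is blocked. Unlike Theorem~\ref{thm:hard}, the proposition relies on finely tuned edge probabilities. It does not conflict with Theorem~\ref{thm:approx}, which for $|C|\ge3$ requires $B\ge\tau\ge2$.

We use Valiant's theorem~\cite{Val79} that the following problem is $\#\mathsf{P}$-hard: given a directed graph and two nodes $s\ne t$, compute the probability that $t$ is reachable from $s$ when each edge is kept independently with probability $1/2$. Chen et al.~\cite{CWW10} used the same problem to show that expected influence is hard to compute.

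\begin{proposition}
Fix any $\phi$, any $|C|\ge3$, and any $\rho>0$, and allow rational edge probabilities written in binary. Unless $\mathsf{P}=\mathsf{NP}$, no polynomial-time algorithm computes a $\rho$-approximation for the election control problem, even when $B=1$.
\end{proposition}

\begin{proof}
Let $(D,s,t)$ be an instance of Valiant's problem, with answer $r$. Adding a path from $s$ to $t$ through one new node replaces $r$ by $(1+3r)/4$. So we may assume that $r\ge1/4$ and that $D$ has $n\ge3$ nodes and $m\ge2$ edges. Since $r$ is a multiple of $2^{-m}$, binary search finds it with $O(m)$ comparisons to odd multiples $\theta\in(1/4,1)$ of $2^{-m-1}$. We show that a $\rho$-approximation performs such a comparison.

Give the edges of $D$ probability $1/2$ and its nodes the ranking $c_2\succ c_1\succ\cdots\succ c_0$. Add a node $u$ and a directed cycle $K$ of $n+1$ nodes, all with ranking $c_1\succ c_2\succ\cdots\succ c_0$. The edges of $K$, and a new edge from $t$ into $K$, have probability one. A new edge $(u,s)$ has probability $1/((n+1)\theta)\le1$. Initially $c_1$ has $n+2$ votes and $c_2$ has $n$.

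A single message never gives $c_0$ a vote, and only $(c_2,+)$ and $(c_1,-)$ can take a vote from $c_1$. Either of these moves the reached voters of $K\cup\{u\}$ to $c_2$ and changes no other vote. From a seed other than $u$, it moves nobody or all of $K$, and the margin does not increase. From $u$, it reaches $K$ with probability $q=r/((n+1)\theta)$. The margin then decreases by $n$, and otherwise it increases by $1$. So the value is
\[
(1-q)-nq=1-r/\theta .
\]
If $r<\theta$, a $\rho$-approximation has positive value and must send one of these two messages from $u$. If $r>\theta$, it cannot do so, because the empty solution has value zero. Hence a polynomial-time algorithm would compute $r$, and this implies $\mathsf{P}=\mathsf{NP}$.
\end{proof}

\section{Conclusions and Future Work}
When a last choice cannot become a first choice, the inapproximability of election control follows from counting equal blocs. Beyond this hypothesis, the argument uses only that unreached voters keep their vote, that identical voters with identical messages vote alike, and that one message promotes a second choice. Our reduction does rely on the direction of the edges from sets to elements. It would be interesting to find an equally short argument for undirected networks, a case raised in~\cite{CFLG19}.

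\end{document}
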